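\documentclass[aps,prl,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Pol}{\mathcal P}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\begin{document}

\title{Convergent moment dynamics for networks of leaky integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The voltage moments of a population of noisy leaky integrate-and-fire neurons obey exact equations that involve the unknown firing rate.
We close them with an explicit relation between the rate and the first $N$ moments, which requires only an upper bound on the input variance.
For large $N$ the closed system is stable under every prescribed bounded input with noise bounded away from zero.
For coupling of any strength, through both mean and variance, and regular initial densities with Gaussian tails, its rate converges to that of the nonlinear Fokker-Planck equation up to any time before blow-up.
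If the external input is analytic in time, nondegenerate stationary states, periodic or aperiodic responses, and limit cycles with their periods are reproduced within $Ce^{-cN}$.
For uncoupled neurons this bound holds at all times after any initial transient, and an example shows that $N$ initial moments allow no better order.
By contrast, we exhibit a population whose closure on the $N$ leading eigenmodes is destabilized, for large $N$, by an arbitrarily weak and sufficiently fast modulation of the variance.
\end{abstract}

\maketitle

A large network of noisy spiking neurons is described by a nonlinear Fokker-Planck (FP) equation for the density of membrane potentials \cite{Brunel1999}.
One would like to replace it by a few equations for observable quantities, and to know how much is lost in doing so.

Quadratic neurons with Lorentzian heterogeneity admit an exact reduction \cite{Montbrio2015}.
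For leaky integrate-and-fire (LIF) neurons with Gaussian noise, the moments obey an exact hierarchy driven by the firing rate, which has to be supplied by a closure.
Maximum-entropy arguments have been used for this purpose \cite{Rangan2006,Shao2020}.
Galerkin solvers for the density are also available, supported by consistency results and numerical tests \cite{Zhang2023,Yan2024}.

A different tradition expands the density in eigenmodes of the FP operator \cite{Knight2000,Mattia2002,Schaffer2013}, whose spectral theory was recently developed in Ref.~\cite{Falorsi2026}.
Vinci, Benzi and Mattia \cite{Vinci2025} joined the two approaches.
They fit the $N$ slowest modes to the first $N$ moments and read the rate off the fit.
Their simulations with two to six moments follow strongly coupled and strongly driven networks, and improve with $N$.
This suggests that moments give a convergent description far from equilibrium.
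To our knowledge, this has not been proved for any closure of the LIF hierarchy.

In this \textit{Letter} we prove it for a new closure of the same hierarchy, and obtain exponentially small errors although the density has a kink at the reset.
We also show that the choice of closure matters, since matching the leading eigenvalues can be incompatible with stability.

\paragraph{Population density and its moments ---}
We measure time in units of the membrane time constant and potentials from the threshold.
Let $x\ge0$ be the distance below threshold and $\ell>0$ the position of the reset.
There is no lower barrier, refractory period or delay.
With input mean $\mu$ and variance $\sigma^2=2D$,
\begin{equation}
\partial_tp=\partial_x[(x+\mu)p]+D\,\partial_x^2p+\nu\,\delta(x-\ell),\qquad p(0,t)=0,\qquad \nu=D\,\partial_xp(0,t).
\label{eq:FP}
\end{equation}
In a network with $K$ synapses of efficacy $J$ per neuron,
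\begin{equation}
\mu=\mu_\ext(t)+b\,\nu,\qquad D=D_\ext(t)+a\,\nu,
\label{eq:Net}
\end{equation}
where $b=KJ$ and $a=KJ^2/2$.
We allow any $b\in\R$ and $a\ge0$, and assume $\inf D_\ext>0$.
Solutions can blow up in finite time \cite{Caceres2011}.

Write the input as $u=(u_0,u_1,u_2)=(\mu,1,D)$, so that Eq.~\eqref{eq:Net} reads $u=u_\ext+\nu\vec b$ with $\vec b=(b,0,a)$.
Define
\[
L^{(0)}=-\partial_x,\quad L^{(1)}=-x\partial_x,\quad L^{(2)}=\partial_x^2,\quad L_u=\sum_iu_iL^{(i)},\quad \beta(f)=f(0)-f(\ell).
\]
The averages $q(f)=\int fp\,dx$ of polynomials obey
\begin{equation}
\frac{d}{dt}q(f)=q(L_uf)-\nu\,\beta(f).
\label{eq:Hier}
\end{equation}
For $m_k=q(x^k)$ this is
$\dot m_k=-km_k-k\mu m_{k-1}+k(k-1)Dm_{k-2}+\ell^k\nu$,
the hierarchy used in Ref.~\cite{Vinci2025}.
The first $N$ moments, with $m_0=1$, are the same thing as a functional $q$ on the space $\Pol_N$ of polynomials of degree at most $N$.

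Fix $s>0$ and a compact rectangle $\mathcal K\subset\R\times(0,s]$.
An input is \emph{admissible} if it is measurable and $(\mu,D)\in\mathcal K$ at all times.
It is \emph{analytic} if it has a bounded holomorphic extension to a complex neighborhood of fixed width of its time interval.

Let $\gamma=e^{-x^2/2s}$, and let $H^k$ be the Sobolev spaces on $(0,\infty)$ with weight $\gamma$, with norms $\|\cdot\|_k$ and $H=H^0$.
A \emph{solution} of the network is a probability density with $p(0,t)=0$ and $p/\gamma\in C(H)\cap L^2_{\rm loc}(H^1)$ that satisfies Eqs.~\eqref{eq:Net} and \eqref{eq:Hier} with a continuous $\nu$.
Initial densities are taken in the space $\mathcal D$ of continuous $p$ such that $p/\gamma$ is $H^2$ on both sides of $\ell$ and
\begin{equation}
p(0)=0,\qquad p'(\ell^+)-p'(\ell^-)=-p'(0).
\label{eq:BC}
\end{equation}
It contains every stationary density with $D\le s$.

\paragraph{Closing the hierarchy ---}
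Put $w=\gamma-\gamma^2$, $\eta=(\ell-x)^2$ and $\Delta f(x)=f(x)-f(x+\ell)$, and define
\begin{equation}
\langle f,g\rangle=\int_0^\infty w\,f\,g\,dx+\int_0^\ell\eta\,\Delta f\,\Delta g\,dx .
\label{eq:Inner}
\end{equation}
The second term pairs each point near the threshold with its translate near the reset.
It will make the reinjection compatible with integration by parts.
Let $\chi_N\in\Pol_N$ minimize $\langle\chi,\chi\rangle$ subject to $\beta(\chi)=1$.
Its coefficients are $\mathbf G^{-1}\vec\beta/(\vec\beta\cdot\mathbf G^{-1}\vec\beta)$, where $G_{jk}=\langle x^j,x^k\rangle$ and $\beta_k=\beta(x^k)$ for $0\le j,k\le N$.
They depend only on $N$, $\ell$ and $s$.

The closure requires the single observable $q(\chi_N)$ to relax freely, $\frac d{dt}q(\chi_N)=-q(\chi_N)$.
By Eq.~\eqref{eq:Hier} this means
\begin{equation}
\nu_N=q(L_u\chi_N+\chi_N).
\label{eq:Closure}
\end{equation}
The \emph{closed system} is Eq.~\eqref{eq:Hier} on $\Pol_N$ with this rate.
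In a network, self-consistency can be solved explicitly:
\[
\nu_N=\frac{q(L_{u_\ext}\chi_N+\chi_N)}{1+b\,q(\chi_N')-a\,q(\chi_N'')} .
\]
The rate is thus a ratio of two affine functions of $m_1,\dots,m_N$.

\paragraph{Accuracy of the low-dimensional dynamics ---}
Our first result needs no smoothness of the input.

\begin{theorem}\label{th:conv}
(a) There are $N_0$ and $c_0>0$, depending only on $\ell,s,\mathcal K$, with the following property.
For $N\ge N_0$ and every prescribed admissible input, any two solutions of the closed system differ by $O(e^{-c_0t})$.

(b) Let $u_\ext$ be continuous.
Consider a solution of the network on $[0,T]$ with admissible total input $u$ and initial density in $\mathcal D$.
For large $N$ the closed network, started from the exact moments, exists on $[0,T]$, and $\nu_N\to\nu$ uniformly there.
\end{theorem}

To describe the long-time behavior, consider solutions defined for all $t\in\R$, with $p/\gamma$ bounded in $H$, admissible total input, and $\nu$ bounded and uniformly continuous.
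We call them \emph{complete}.
Let $X$ be the space of constants, of continuous $T$-periodic functions, or of all bounded continuous functions on $\R$, and suppose that it contains $\nu$ and the components of $u_\ext$.
Let $\mathcal R$ be the linear response operator of Eq.~\eqref{eq:FP} along the solution, which maps a perturbation of the input to that of the rate (it exists by Proposition~\ref{pr:io}).

The solution is \emph{nondegenerate in $X$} if $\delta\nu\mapsto\delta\nu-\mathcal R(\vec b\,\delta\nu)$ is invertible on $X$.
For a stationary state this is the familiar condition $d\Phi/d\nu\ne1$ on the gain function.
For a periodic response it says that $1$ is not a Floquet multiplier.
For an aperiodic response it is a hyperbolicity condition.
Multipliers always refer to perturbations of zero mass.

\begin{theorem}\label{th:exp}
In each of the following cases there are $C,c>0$ such that the stated bound holds for all large $N$.

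(a) Let a prescribed input be admissible and analytic on $[0,\infty)$, and let $t_0>0$.
If the closed system starts from the exact moments of a density in $\mathcal D$, then
\[
\sup_{t\ge t_0}|\nu_N(t)-\nu(t)|\le Ce^{-cN},
\]
uniformly over bounded subsets of $\mathcal D$.

(b) Let $u_\ext$ be analytic on $\R$, and consider a complete solution of the network that is nondegenerate in $X$.
The closed network has a solution on $\R$ with $\nu_N\in X$ and
\[
\sup_{t\in\R}|\nu_N(t)-\nu(t)|\le Ce^{-cN}.
\]

(c) Let $u_\ext$ be constant, and consider a nonconstant complete solution of period $T$ whose multiplier $1$ is algebraically simple.
The closed network has a solution of period $T_N$ with
\[
|T_N-T|+\sup_{t\in\R}|\nu_N(tT_N/T)-\nu(t)|\le Ce^{-cN}.
\]

In the stationary and periodic cases of (b) and (c), the closed network has one multiplier $e^{-T_N}$, where $T_N=T$ in (b).
Away from $0$, its other multipliers converge to those of the FP equation, with multiplicities.
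In particular, linearly stable states and cycles remain stable for large $N$.
\end{theorem}

Theorems~\ref{th:lower} and \ref{th:unstable} below give a matching lower bound and the instability of the eigenmode closure.

The closure is a Galerkin projection in the spirit of Grad \cite{Grad1949}.
The proofs also borrow three classical ideas: duality estimates for boundary fluxes \cite{Douglas1974}, analyticity through a complex change of time \cite{Angenent1990}, and persistence of nonsingular solutions under approximation \cite{Brezzi1980}.
From now on, $C$ and $c$ denote positive constants independent of $N$.

\paragraph{Weighted polynomials ---}
We extend Eq.~\eqref{eq:Inner} bilinearly to complex functions and set $\|f\|^2=\langle f,\bar f\rangle$.
Then $\langle f,h\rangle=\int f\,Wh\,dx$, where
\[
Wh=wh+\mathbf 1_{(0,\ell)}\,\eta\Delta h-\mathbf 1_{(\ell,2\ell)}\,(\eta\Delta h)(\cdot-\ell).
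\]
On the pairs $(h(x),h(x+\ell))$, $0\le x\le\ell$, the map $W$ is a smooth positive definite $2\times2$ matrix.
Beyond $2\ell$ it is multiplication by $w$.
Hence $\|\cdot\|$ is equivalent to the norm of $H$, and $W$ is an isomorphism of $H$ onto $\gamma H$.
We call $\langle1,h\rangle=\int Wh$ the mass of $h$.

Let $V=\{h\in H^1:\beta(h)=0\}$.
For piecewise regular $h$ and $p=Wh$, with brackets denoting jumps at $\ell$,
\[
p(0)=\ell^2\big(h(0)-h(\ell^+)\big),\qquad [p]+p(0)=[wh],\qquad [p']+p'(0)=[(wh)'] .
\]
At $2\ell$, the functions $p$ and $wh$ have the same jumps in value and slope.
Therefore
\begin{equation}
WV=\{p\in\gamma H^1:p(0)=0\},\qquad W(H^2\cap V)=\mathcal D .
\label{eq:W}
\end{equation}

We need some standard facts on Gaussian weights \cite{Mhaskar1996}.
Integration by parts gives $\|xf\|\le C\|f\|_1$.
So the embeddings $H^{k+1}\subset H^k$ are compact, and the Poincar\'e inequality holds.
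Let $d_N(f)$ be the distance in $H$ from $f$ to $\Pol_N$.
Even reflection and Hermite expansion give $d_N(f)\le CN^{-1/2}\|f'\|$.
Subtracting primitives of polynomials, we obtain
\begin{equation}
d_N(f)\le CN^{-1/2}d_{N-1}(f'),\qquad \operatorname{dist}_{H^j}(f,\Pol_N)\le C\,d_{N-j}(f^{(j)})\quad(j=1,2).
\label{eq:Jackson}
\end{equation}
In the second bound the value of $\beta$ can be preserved by adding a multiple of $x$.
In particular, the polynomials in $V$ are dense in $V$.
In the opposite direction,
\begin{equation}
\|xf\|\le C\sqrt N\,\|f\|,\qquad\|f'\|\le CN^2\|f\|\qquad(f\in\Pol_N).
\label{eq:Markov}
\end{equation}
Indeed, by Chebyshev's growth bound, all but an exponentially small part of the norm of a polynomial of degree at most $N+1$ lies in $[0,C\sqrt N]$.
This gives the first inequality.
On that interval $\gamma^{1/2}$ is comparable to its Taylor polynomial $S$ of degree $O(N)$, with $|S'|\le C\sqrt NS$.
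The $L^2$ Markov inequality for $fS$ gives the second.

\begin{lemma}\label{le:first}
Let $\kappa$ range over a compact subset of $\R\setminus(0,1/s)$, or over a small complex neighborhood of it.
If $g$ and $g'-\kappa xg$ belong to $H$, then $\|g\|_1\le C(\|g'-\kappa xg\|+\|g\|)$.
\end{lemma}

\begin{proof}
For real $\kappa$ and $g$ of bounded support,
\[
\int\gamma|g'-\kappa xg|^2=\int\gamma\left(|g'|^2+\kappa(\kappa-1/s)x^2|g|^2+\kappa|g|^2\right),
\]
and the middle term is nonnegative.
A small complex change of $\kappa$ is absorbed using $\|xg\|\le C\|g\|_1$.
A cutoff at infinity gives the general case.
\end{proof}

\paragraph{The evolution operator and its projection ---}
For $f\in H^1$ and $h\in V$, the relations $w(0)=\eta(\ell)=\Delta h(0)=0$ remove all boundary terms from
\begin{equation}
\langle f',h\rangle=-\langle f,h'\rangle-\int_0^\infty w'fh-\int_0^\ell\eta'\,\Delta f\,\Delta h .
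\label{eq:Parts}
\end{equation}
Hence the forms $B^{(i)}(f,h)=\langle L^{(i)}f,h\rangle$ extend boundedly to $H^1\times V$.
Moreover
\begin{equation}
|B^{(i)}(f,h)|\le C\|(1+x)f\|\,\|h\|_1\qquad(i=0,1).
\label{eq:Drift}
\end{equation}
Since $w'=-xw/s+x\gamma^2/s$, the form $B_u=\sum u_iB^{(i)}$ of an admissible input is
\[
B_u(f,h)=-D\langle f',h'\rangle-(1-D/s)\int wxf'h+O(\|f'\|\,\|h\|).
\]
Here $\operatorname{Re}\int wxh'\bar h=-\frac12\int(xw)'|h|^2\ge-C\|h\|^2$, and $D\le s$. Thus
\begin{equation}
\operatorname{Re}B_u(h,\bar h)\le-c\|h\|_1^2+C\|h\|^2\qquad(h\in V).
\label{eq:Garding}
\end{equation}
Let $V_N=V\cap\Pol_N$ and $V_\infty=V$.
Define $A_N(u)$, acting in $V_N$ for finite $N$ and in $H$ for $N=\infty$, by $\langle f,A_N(u)h\rangle=B_u(f,h)$ for all $f\in V_N$.
By Eq.~\eqref{eq:Garding} these operators generate analytic semigroups with bounds independent of $N$.

\begin{lemma}\label{le:domain}
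The domain of $A_\infty(u)$ is $H^2\cap V$, and $\|h\|_2\le C(\|A_\infty(u)h\|+\|h\|)$.
With $p=Wh$, we have $WA_\infty(u)h=Dp''+((x+\mu)p)'$ away from $\ell$.
\end{lemma}

\begin{proof}
Let $A_\infty(u)h=F$.
Testing with functions of bounded support in $V$ gives the differential equation for $p$ and the jump condition \eqref{eq:BC}.
By the jump relations above, $h$ is $H^2$ on bounded sets.
For $x>2\ell$ put $g=p/\gamma\in H^1$ and $G=Dg'+((1-D/s)x+\mu)g\in H$.
Then
\[
G'-xG/s=(1-\gamma)F,\qquad D(xg)'+(1-D/s)\,x\,(xg)=xG+(D-\mu x)g .
\]
After a cutoff near $2\ell$, Lemma~\ref{le:first} gives first $G\in H^1$ and then $xg\in H^1$.
So $g'\in H^1$, with the stated bound.
The converse inclusion follows from Eq.~\eqref{eq:W} by integration by parts.
\end{proof}

Split $A_N(u)=\sum u_iA_N^{(i)}$ in the same way as $B_u$.
The fluxes $\mathcal J_N^{(i)}$ are defined by
\begin{equation}
B^{(i)}(f,h)=\langle f,A_N^{(i)}h\rangle+\beta(f)\,\mathcal J_N^{(i)}h\qquad(f\in\Pol_N).
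\label{eq:Flux}
\end{equation}
For finite $N$ we have $\mathcal J_N^{(i)}h=B^{(i)}(\chi_N,h)$, because $\chi_N$ is orthogonal to $V_N$.
For $N=\infty$ the identity holds for all $f\in H^1$, and the three fluxes are $0$, $0$ and $p'(0)$.
Set $|h|_N=\|h\|+\sum_i\|A_N^{(i)}h\|$.
The next lemma is what allows feedback through the variance.

\begin{lemma}\label{le:uniform}
Uniformly in $N\le\infty$ and in admissible values of $u$,
\begin{equation}
|h|_N\le C\big(\|h\|+\|A_N(u)h\|\big),\qquad |\mathcal J_N^{(i)}h|\le C\|h\|^{1/32}|h|_N^{31/32}.
\label{eq:Uniform}
\end{equation}
Moreover $\|\chi_N\|\to0$.
\end{lemma}

\begin{proof}
For $N=\infty$ the first bound is Lemma~\ref{le:domain}.
For finite $N$, fix a large $z$ and put $g=(z-A_\infty(u))^{-1}(z-A_N(u))h$.
Then $\|g\|_2\le C(\|h\|+\|A_N(u)h\|)$, and $z\langle f,g-h\rangle=B_u(f,g-h)$ for all $f\in V_N$.
Coercivity and Eq.~\eqref{eq:Jackson} give $\|g-h\|_1\le CN^{-1/2}\|g\|_2$.
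For $f\in V_N$ and $i=0,1$, Eqs.~\eqref{eq:Drift} and \eqref{eq:Markov} now yield
\[
|B^{(i)}(f,h)|\le|\langle f,A_\infty^{(i)}g\rangle|+C\sqrt N\,\|f\|\,\|g-h\|_1\le C\|f\|\,\|g\|_2 .
\]
This bounds $A_N^{(0)}h$ and $A_N^{(1)}h$, and $A_N^{(2)}h$ follows by subtraction.

For $\ell N^{-1/4}\le\epsilon\le\ell$, the function $(1-x/\epsilon)_+^2$ has $H^j$ norm $O(\epsilon^{1/2-j})$ for $j\le2$.
Approximating it in $H^1$ gives $\xi\in\Pol_N$ with $\beta(\xi)=1$, $\|\xi\|\le C\epsilon^{1/2}$ and $\|\xi\|_1\le C\epsilon^{-1/2}$.
For $N=\infty$ we use the function itself.
By minimality, $\|\chi_N\|\le CN^{-1/8}$.
Put $\varrho=\|h\|/|h|_N$.
Equation~\eqref{eq:Markov} gives $\varrho\ge cN^{-4}$, and Eq.~\eqref{eq:Garding} gives $\|h\|_1\le C\varrho^{1/2}|h|_N$.
Taking $f=\xi$ in Eq.~\eqref{eq:Flux},
\[
|\mathcal J_N^{(i)}h|\le C\big(\epsilon^{1/2}+\epsilon^{-1/2}\varrho^{1/2}\big)|h|_N .
\]
Choose $\epsilon=\ell\max(\varrho^{1/16},N^{-1/4})$.
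\end{proof}

\paragraph{Loss of memory ---}
Let $\Pi_N$ be the orthogonal projection onto $V_N$, with $\Pi_\infty=1$.
By Eq.~\eqref{eq:Garding} and Lions' theorem \cite{Lions1972}, the equation
\begin{equation}
\dot h=A_N(u)h+\Pi_NF
\label{eq:Lin}
\end{equation}
has a unique solution in $C(H)\cap L^2(V)$ on bounded intervals, for every admissible input, initial value and $F\in L^2(H)$.
The bounds are independent of $N$.

We repeatedly use the following \emph{compactness principle}.
Take solutions bounded in these spaces, with $N\to\infty$ or $N=\infty$, with inputs converging weak-$*$ in $L^\infty$ and sources converging weakly.
Then a subsequence converges, strongly in $L^2(H)$ and weakly at each time, to a solution of the limiting equation with $N=\infty$.
Indeed, $\langle f,h(t)\rangle$ is equicontinuous for each polynomial $f\in V$, and $V\subset H$ is compact.
The equation tested with $f$ is linear in $u$, so it passes to the limit.

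\begin{lemma}\label{le:decay}
There are $N_0$, $C$ and $c_0\in(0,1)$ such that, for $N_0\le N\le\infty$ and every admissible input, the zero-mass solutions of Eq.~\eqref{eq:Lin} with $F=0$ satisfy $\|h(t)\|\le Ce^{-c_0t}\|h(0)\|$.
\end{lemma}

\begin{proof}
It suffices to treat real $h$ with $\|h(0)\|\le1$. Let first $N=\infty$ and $p=Wh$.
For piecewise constant inputs and data in $\mathcal D$, Kato's inequality gives $\frac d{dt}\int|p|\le-|\nu|+|\nu|=0$.
Since mass is conserved, positivity is preserved too.
A nonnegative solution has $\nu\ge0$, so it is a supersolution of the equation without reinjection.
These properties extend by approximation to all admissible inputs and all data in $\gamma H$.
By the strong maximum principle, nonzero nonnegative data become strictly positive at once.
The evolutions of the positive and negative parts of a nonzero datum of zero mass therefore overlap, and its $L^1$ norm strictly decreases.

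Equation~\eqref{eq:Garding} and the compactness of $V\subset H$ give
\begin{equation}
\frac d{dt}\|h\|^2\le-\|h\|^2+C\|p\|_{L^1}^2 ,
\label{eq:Energy}
\end{equation}
so $h$ stays bounded.
We claim that $\|p(t)\|_{L^1}\to0$ uniformly in input and datum.
Otherwise there are solutions with $\|p_n(n)\|_{L^1}\ge\epsilon$.
The norm of $p_n$ drops by $O(1/n)$ on some unit interval in $[0,n]$.
Translating these intervals to $[0,1]$, the compactness principle yields a zero-mass solution with constant nonzero $L^1$ norm, which is impossible.
By Eq.~\eqref{eq:Energy}, $\|h(t)\|\to0$ uniformly as well.

For every $N$, Eq.~\eqref{eq:Garding} gives $\|h(T)\|^2\le C\int_{T-1}^T\|h\|^2$.
Choose $T$ so that the right-hand side is at most $1/8$ when $N=\infty$.
By the compactness principle it is at most $1/4$ for all large $N$, uniformly in input and datum.
Iteration proves the lemma.
\end{proof}

This proves Theorem~\ref{th:conv}(a).
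The difference of two solutions of the closed system has the form $\langle\cdot,h+\zeta e^{-t}\chi_N\rangle$, with $\zeta$ constant and $h\in V_N$ of zero mass, and $h$ solves Eq.~\eqref{eq:Lin} with a source of size $O(e^{-t})$.

\paragraph{From the input to the firing rate ---}
Let $I$ be $[0,T]$, $[0,\infty)$ or $\R$, and let $h_c$ be the constant function of unit mass.
If $I=\R$, put $h^\flat=h_c$.
Otherwise let $Wh_0\in\mathcal D$ be the initial density and put
\[
h^\flat(t)=h_c+e^{-\int_0^tu_1}(h_0-h_c).
\]
We now allow complex inputs with $u_1\ne1$, in order to include changes of time.
Consider zero-mass solutions of
\begin{equation}
\dot y=A_N(u)y+\Pi_N\big(A_\infty(u)h^\flat-\dot h^\flat\big),
\label{eq:y}
\end{equation}
with $y(0)=0$, or bounded if $I=\R$. Define
\[
j_N^{(i)}[u]=\mathcal J_N^{(i)}y+\mathcal J_\infty^{(i)}h^\flat+\langle\chi_N,A_\infty^{(i)}h^\flat+\delta_{i1}h^\flat\rangle,\qquad\chi_\infty=0 .
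\]
For finite $N$, the functional $q=\langle\cdot,h^\flat+y\rangle$ satisfies Eq.~\eqref{eq:Hier} on $V_N$, and $\frac d{dt}q(\chi_N)=-u_1q(\chi_N)$.
When $u_1=1$ it therefore solves the closed system, with the exact initial moments if $I\neq\R$.
By Eq.~\eqref{eq:Flux} its rate is $\nu_N=u\cdot j_N[u]$.
For $N=\infty$, $W(h^\flat+y)$ solves Eq.~\eqref{eq:FP}, and $\nu=u\cdot j_\infty[u]$.

Let $\|y\|_{\mathbb E}$ be the supremum, over subintervals of $I$ of length at most one, of the $L^{64}$ norm of $\|\dot y\|+|y|_N$.

\begin{proposition}\label{pr:io}
Let $u^*$ be admissible and uniformly continuous on $I$, and let $\mathcal U$ be a small enough ball around it in $L^\infty(I;\C^3)$.
For $u\in\mathcal U$ and $N_0\le N\le\infty$, Eq.~\eqref{eq:y} has a unique solution in $\mathbb E$, with $\|y\|_{\mathbb E}\le C$.
The maps $j_N$ are holomorphic and uniformly bounded from $\mathcal U$ to the H\"older space $C^{1/64}(I)$, and
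\[
\sup_{u\in\mathcal U}\,\sup_{t\in I}\big|j_N[u](t)-j_\infty[u](t)\big|\to0 .
\]
\end{proposition}

\begin{proof}
We use de Simon's theorem \cite{deSimon1964}.
If $A$ generates an analytic semigroup on a Hilbert space and $\dot y=Ay+F$ with $y(0)=0$, then on bounded intervals $\|\dot y\|_{L^r}+\|Ay\|_{L^r}\le C\|F\|_{L^r}$ for $1<r<\infty$.
The constant depends only on $r$, the interval and the semigroup bounds.

Take first $u=u^*$ and a zero-mass source $F$ that is bounded in $L^{64}(H)$ on unit intervals.
Duhamel's formula and Lemma~\ref{le:decay} bound $\sup\|y\|$.
Multiply $y$ by a cutoff in time, and freeze $u^*$ on the short support of the cutoff.
Since $\|(A_N(u)-A_N(u'))y\|\le|u-u'|\,|y|_N$, the first bound in Eq.~\eqref{eq:Uniform} lets us absorb the freezing error in de Simon's estimate.
Thus $\partial_t-A_N(u^*)$ has an inverse with values in $\mathbb E$, bounded uniformly in $N$.
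A Neumann series extends it holomorphically to $\mathcal U$.
The radius depends on $u^*$ only through $\mathcal K$ and its modulus of continuity.

Next, let $y_\theta$ be the average of $y$ over an interval of length $\theta\le1$, and $y_{\theta/2}$ its average over any subinterval of half that length.
H\"older's inequality gives $\|y_\theta-y_{\theta/2}\|\le C\theta^{63/64}\|y\|_{\mathbb E}$ and $|y_\theta-y_{\theta/2}|_N\le C\theta^{-1/64}\|y\|_{\mathbb E}$.
By Eq.~\eqref{eq:Uniform},
\begin{equation}
|\mathcal J_N^{(i)}(y_\theta-y_{\theta/2})|\le C\theta^{1/64}\|y\|_{\mathbb E}.
\label{eq:Holder}
\end{equation}
Summing over dyadic scales proves the H\"older bound.
If $I\ne\R$, extending $y$ by zero shows also that $\mathcal J_N^{(i)}y$ vanishes at $t=0$.

Suppose that the convergence fails along inputs $u_N$ and times $t_N$.
If $t_N$ is unbounded, translate it to the origin, so that the limiting problem is posed on $\R$.
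Along a subsequence, the translates of $u^*$ converge locally uniformly, and those of $u_N$ converge weak-$*$ within the closed ball around the limit.
Apply the compactness principle to the two solutions of Eq.~\eqref{eq:y} with input $u_N$, of orders $N$ and $\infty$.
By Lemma~\ref{le:domain}, both limits lie in $\mathbb E$, so they coincide by uniqueness.
The vectors $A_N^{(i)}y$ converge weakly, as one sees by testing with polynomials in $V$.
So do the fluxes, by Eq.~\eqref{eq:Flux} with $f=x$.
The H\"older bound makes the convergence of the fluxes locally uniform.
Since $\|\chi_N\|\to0$, this is a contradiction.
\end{proof}

\paragraph{Exponential accuracy ---}
The kink at the reset limits the accuracy of polynomial approximations of the density.
Solutions of the backward equation have no kink, however, and the hierarchy is exact.
We therefore estimate the error by duality.

\begin{proposition}\label{pr:exp}
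Let $u$ be admissible and analytic on $I=\R$ or $I=[0,\infty)$, and let $E=u\cdot(j_N[u]-j_\infty[u])$.
Then $|E(t_1)|\le Ce^{-cN}$, uniformly for $t_1\in\R$ in the first case and for $t_1\ge t_0>0$ in the second.
\end{proposition}

\begin{proof}
\emph{Analyticity of the error.}
Let $\vartheta_z(t)=t+z$ on $\R$, or $\vartheta_z(t)=t+z(1-e^{-t})$ on $[0,\infty)$.
For small real $z$, uniqueness gives $j_N[u]\circ\vartheta_z=j_N[\dot\vartheta_z\,u\circ\vartheta_z]$.
By Proposition~\ref{pr:io} the right-hand side is bounded and holomorphic for small complex $z$.
Hence $E$ extends holomorphically to a disc $|t-t_1|<2\rho\le1$, with radius and bound independent of $N$ and $t_1$.

\emph{A reproducing kernel.}
Let $n=\lfloor\delta N\rfloor$, with $\delta\in(0,1/4)$ to be chosen, and put
\[
g(t)=e^{-n\tau^2}\,\frac{\sin n\tau}{\pi\tau},\qquad\tau=t-t_1 .
\]
With $I_1=I\cap(-\infty,t_1+1]$, we have
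\begin{equation}
\int_{I_1}E\,g\,dt=E(t_1)+O(e^{-n\rho^2}).
\label{eq:Kernel}
\end{equation}
To see this, discard $|\tau|>\rho$ and split the sine into exponentials.
Move the two contours to the upper and lower semicircles $|\tau|=\rho$, where $|e^{-n\tau^2\pm in\tau}|\le e^{-n\rho^2}$.
The residue at $\tau=0$ gives $E(t_1)$.

\emph{The backward problem.}
Solve
\[
\partial_tf+L_uf=0,\qquad\beta(f)=g,\qquad t\le t_1+2,
\]
by writing $f=\tilde f-gx/\ell$, with $\tilde f\in V$ and $\tilde f(t_1+2)=0$.
The equation for $\tilde f$ is the transpose of Eq.~\eqref{eq:Lin} with $N=\infty$, with a source of size $C(|g|+|\dot g|)$.
It implies the differential equation on all of $(0,\infty)$, because $C_c^\infty(0,\infty)\subset WV$.
Since $g$ is small on $[t_1+1,t_1+2]$, we have $\|f(t_1+1)\|\le Cn^2e^{-n}$.
By transposition of Lemma~\ref{le:decay}, the backward evolution decays exponentially modulo constants.
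Thus
\begin{equation}
\inf_{\zeta\in\C}\|f(t)-\zeta\|\le Ce^{Cn-c_0|t-t_1|}.
\label{eq:Dual}
\end{equation}
For $t\in I_1$, the function $\tau\mapsto f(t+1-\lambda\tau)$ on $[0,1]$ solves a problem whose coefficients are holomorphic in $\lambda$ near $1$, and which remains coercive.
So $f$ extends holomorphically to a disc of fixed radius around $t$, where Eq.~\eqref{eq:Dual} persists.
By the equation and Eq.~\eqref{eq:Garding}, it is holomorphic there with values in $H^1$.

\emph{Polynomial approximation.}
The derivatives $f_k=\partial_x^kf$ satisfy $L_uf_k=(k-\partial_t)f_k$.
Apply Lemma~\ref{le:first} to $f_{k+1}$ with $\kappa=1/D$, and use $\|f_{k+1}\|\le\epsilon\|f_{k+2}\|+C_\epsilon\|f_k\|$.
Inductively, each $f_k$ is holomorphic with values in $H^2$, and
\[
\|f_{k+2}\|\le C\big((k+1)\|f_k\|+\|\partial_tf_k\|\big).
\]
Use this bound $n$ times, each time shrinking the disc by a fraction $1/2n$ of its original radius and applying Cauchy's estimate.
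On the half disc we get $\|f_{2n}\|\le(Cn)^ne^{-c_0|t-t_1|}$.
Let $f^N$ be the $H^2$-orthogonal projection of $f$ onto $\Pol_N$.
Iterating Eq.~\eqref{eq:Jackson}, and using Cauchy's estimate once more, we obtain for $t\in I_1$
\begin{equation}
\|f-f^N\|_2+\|\partial_t(f-f^N)\|_2\le CN\left(\frac{Cn}N\right)^ne^{-c_0|t-t_1|}.
\label{eq:Approx}
\end{equation}
The constants do not depend on $\delta$, so we can fix it with $C\delta\le e^{-1}$.

\emph{Duality.}
Let $r$ be the difference between the functionals $q$ of orders $N$ and $\infty$.
It is uniformly bounded on $H$, it annihilates constants, and it vanishes at $t=0$ if $I=[0,\infty)$.
Both functionals obey Eq.~\eqref{eq:Hier} on $\Pol_N$, so
\[
\frac d{dt}r(f^N)=r\big((\partial_t+L_u)(f^N-f)\big)-E\,\beta(f^N-f)-E\,g .
\]
Integrate over $I_1$.
The left endpoint contributes nothing, by Eqs.~\eqref{eq:Dual} and \eqref{eq:Approx} if it is $-\infty$.
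The right endpoint and the first two terms contribute $O(N^2e^{-n})$.
Equation~\eqref{eq:Kernel} completes the proof.
\end{proof}

This proves Theorem~\ref{th:exp}(a), since the initial density enters the constants only through $\|h_0\|_2$.

\paragraph{Recurrent networks ---}
Let $\nu^*$ and $u^*$ be the rate and the input of the given solution of the network.
Self-consistency is the fixed-point equation
\begin{equation}
\nu=\mathcal T_N(\nu)\equiv\frac{u_\ext\cdot j}{1-\vec b\cdot j},\qquad j=j_N[\lambda(u_\ext+\nu\vec b)].
\label{eq:Fixed}
\end{equation}
The constant $\lambda$ rescales time and equals $1$ unless stated otherwise.
For $N=\infty$ and $\nu=\nu^*$, the denominator is $1-a\nu^*/D=D_\ext/D$, which is bounded away from zero.
By Proposition~\ref{pr:io}, for large $N$ the maps $\mathcal T_N$ are holomorphic on a fixed ball around $\nu^*$ in the supremum norm, and converge uniformly there to $\mathcal T_\infty$.
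Their derivatives converge in norm on a smaller ball.

Suppose that $Q=1-\mathcal T_\infty'(\nu^*)$ is invertible.
Then, for large $N$, the map $\nu\mapsto\nu-Q^{-1}(\nu-\mathcal T_N(\nu))$ is a contraction of a fixed small ball, and it preserves real functions.
Its fixed point $\nu_N$ is the rate of a solution of the closed network, and
\begin{equation}
\|\nu_N-\nu^*\|_\infty\le C\|\mathcal T_N(\nu^*)-\nu^*\|_\infty\le C\big\|u^*\cdot(j_N[u^*]-j_\infty[u^*])\big\|_\infty .
\label{eq:Transfer}
\end{equation}
The error of the network is thus controlled by that of uncoupled neurons receiving the true input.

\begin{proof}[Proof of Theorem~\ref{th:conv}(b)]
Take $I=[0,T]$.
The operator $\mathcal T_\infty'(\nu^*)$ is causal and maps $C(I)$ boundedly into functions in $C^{1/64}(I)$ that vanish at $0$.
In particular it is compact.
If $Q\,\delta\nu=0$ and $\delta\nu=0$ on $[0,t]$, then
\[
\sup_{[0,t+\theta]}|\delta\nu|\le C\theta^{1/64}\sup_{[0,t+\theta]}|\delta\nu| .
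\]
Starting from $t=0$ and taking small steps gives $\delta\nu=0$.
So $Q$ is invertible, and Eq.~\eqref{eq:Transfer} with Proposition~\ref{pr:io} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exp}(b)]
Take $I=\R$.
By Lemma~\ref{le:decay}, the complete solution is the one given by Eq.~\eqref{eq:y}.
The maps $j_N$ commute with translations, so $\mathcal T_N$ acts on $X$.
We have $Q\,\delta\nu=(D/D_\ext)\big(\delta\nu-\mathcal R(\vec b\,\delta\nu)\big)$, which is invertible by hypothesis.
Replace $u_\ext$ by $u_\ext(\cdot+z)$ in $\mathcal T_\infty$.
The implicit function theorem gives a fixed point in $X$ that is holomorphic in small $z$.
For real $z$ it equals $\nu^*(\cdot+z)$, by uniform continuity and local uniqueness.
Hence $\nu^*$ and $u^*$ are analytic.
Now combine Eq.~\eqref{eq:Transfer} with Proposition~\ref{pr:exp}.
\end{proof}

\paragraph{Limit cycles and their stability ---}
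An autonomous cycle is degenerate because it can be shifted in time, so its period must be treated as an unknown.

\begin{proof}[Proof of Theorem~\ref{th:exp}(c)]
Choose the time origin so that the density belongs to $\mathcal D$, as it does at almost every time.
On $I=[0,2T]$ the operator $Q$ is invertible, so the fixed point of Eq.~\eqref{eq:Fixed} with $N=\infty$ is holomorphic in $\lambda$ near $1$.
For real $\lambda$ it equals $\nu^*(\lambda t)$.
Thus the periodic function $\nu^*$ is analytic.
It is not constant, by Lemma~\ref{le:decay}.

Now take $I=\R$ and $T$-periodic $\nu$.
Solve Eq.~\eqref{eq:Fixed} for the pair $(\nu,\lambda)$, together with the phase condition $\int_0^T(\nu-\nu^*)\dot\nu^*\,dt=0$.
At $N=\infty$ the linearization is a compact perturbation of the identity, so it is invertible if it is injective.
Let $p=Wh$ be the cycle.
An element $(\delta\nu,\delta\lambda)$ of the kernel gives a periodic zero-mass solution $\delta h$ of the linearized network with source $\delta\lambda\,\dot h$.
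Then $\delta h-\delta\lambda\,t\,\dot h$ solves the linearized network without source.
Unless $\delta\lambda=0$, it forms with $\dot h$ a Jordan chain for the multiplier $1$.
Simplicity therefore forces $\delta\lambda=0$ and $\delta\nu\propto\dot\nu^*$, and the phase condition gives $\delta\nu=0$.
The contraction argument now yields $(\nu_N,\lambda_N)$ within the bound \eqref{eq:Transfer} of $(\nu^*,1)$.
Proposition~\ref{pr:exp} applies, and undoing the change of time gives the period $T_N=\lambda_NT$.
\end{proof}

It remains to compare the multipliers.
The observable $q(\chi_N)$ contributes $e^{-T_N}$.
The others belong to zero-mass perturbations $y\in V_N$ of the periodic state $h_N$.
In the time variable with period $T$, these obey $\dot y=\mathcal A_Ny$, where
\[
\mathcal A_Ny=\lambda_N\left(A_N(u)y+\frac{u\cdot\mathcal J_Ny}{1-\vec b\cdot j_N}\,\big(bA_N^{(0)}+aA_N^{(2)}\big)h_N\right).
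\]
The last vector is bounded in $L^{64}(H)$ and converges weakly, as in Proposition~\ref{pr:io}.
Equations~\eqref{eq:Holder} and \eqref{eq:Uniform} give $\sup_t|\mathcal J_Ny|\le\epsilon\|y\|_{\mathbb E}+C_\epsilon\|y\|_{L^{64}(H)}$.

Let $\operatorname{Re}z\ge z_0$ and $|\operatorname{Im}z|\le\pi/T$, with $z_0$ large.
On periodic functions, the inverse of $z+\partial_t-\lambda_NA_N(u)$ has norm $O(1/|z|)$ in $L^{64}(H)$ by Duhamel's formula, and hence is uniformly bounded into $\mathbb E$.
The feedback term is then a small perturbation, so $z+\partial_t-\mathcal A_N$ is invertible uniformly in $N$.
No Floquet exponent therefore has real part above $z_0$.

By the compactness principle, the operators $(z_0+\partial_t-\mathcal A_N)^{-1}\Pi_N$ map weakly convergent sequences to strongly convergent ones, with the same limit as for $N=\infty$.
They are therefore compact and converge in norm.
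Their nonzero eigenvalues converge with algebraic multiplicities \cite{Kato1976}.
These eigenvalues are the numbers $1/(z_0-z)$, with $z$ a Floquet exponent.
This completes the proof of Theorem~\ref{th:exp}.

\paragraph{What $N$ moments can predict ---}
The two remaining results concern uncoupled neurons whose mean input lies midway between reset and threshold: $\ell=2$ and $\mu=-1$.
In the variable $v=1-x$, the threshold is at $1$ and the reset at $-1$.
Then $L_u$ becomes $L_D=D\partial_v^2-v\partial_v$, and $\beta(f)=f(1)-f(-1)$.

\begin{theorem}\label{th:lower}
In this setting let $D=1\le s$ and $0<t_0<t_1$.
For every $N\ge1$ there are two probability densities, in a fixed bounded subset of $\mathcal D$, that have the same first $N$ moments and whose rates differ by at least $e^{-CN}$ somewhere in $[t_0,t_1]$.
\end{theorem}

Thus no prediction from $N$ initial moments, linear or not, improves on the order in Theorem~\ref{th:exp}(a).

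\begin{proof}
For $n\ge1$, solve $\phi_n''+(v\phi_n)'=-2n\phi_n$ downward from $\phi_n(1)=0$, $\phi_n'(1)=-1$, imposing the reinjection jump at $-1$.
Let $\mathrm{He}_{2n}$ be the Hermite polynomial.
The Wronskian $(\phi_n'+v\phi_n)\mathrm{He}_{2n}-\phi_n\mathrm{He}_{2n}'$ is piecewise constant.
Below the reset it equals $\mathrm{He}_{2n}(-1)-\mathrm{He}_{2n}(1)=0$.
So there $\phi_n$ is a multiple of $e^{-v^2/2}\mathrm{He}_{2n}(v)/\mathrm{He}_{2n}(0)$, and it is an eigenfunction with unit flux and zero mass.
By Gronwall's inequality, the multiple is at most $e^{C\sqrt n}$ in modulus.
The power series of $\mathrm{He}_{2n}(v)/\mathrm{He}_{2n}(0)$ is majorized by that of $\cosh(\sqrt{2n}\,v)$.
Hence $\phi_n$ and its first two piecewise derivatives are bounded by $e^{Cn}e^{-2v^2/5}$.

Choose $\alpha_1,\dots,\alpha_{N+1}$ with $\max|\alpha_n|=1$ such that the first $N$ moments of $\sum\alpha_n\phi_n$ vanish.
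Let $\bar p\in\mathcal D$ be the stationary density for $D=5/4$, which is comparable to $\min(1,1-v)\,e^{-2v^2/5}$.
For a large $C_1$, the functions $\bar p\pm e^{-C_1N}\sum\alpha_n\phi_n$ are probability densities bounded in $\mathcal D$.
Their rates differ by $2e^{-C_1N}\sum\alpha_ne^{-2nt}$.
The sum is a polynomial in $e^{-2t}$ of degree at most $N+1$, with a coefficient of modulus one.
By Chebyshev's growth bound and Cauchy's estimate, its maximum modulus on $[t_0,t_1]$ is at least $e^{-CN}$.
\end{proof}

\paragraph{Instability of the eigenmode closure ---}
Call $\nu=q(P_D)$, with $P_D\in\Pol_N$, an \emph{eigenmode closure} if, for almost every frozen $D$, the $N$ closed equations have the $N$ leading nonzero eigenvalues $\lambda_1,\dots,\lambda_N$ of the FP operator.
The closure of Ref.~\cite{Vinci2025} has this property wherever it is defined, because the moment vectors of the retained modes are its eigenvectors.
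We assume that the coefficients of $P_{D(t)}$ are locally integrable in time, so that the closed equations make sense.

\begin{theorem}\label{th:unstable}
In the same setting let $D(t)=\bar D(1+\epsilon\sin\omega t)$, with any $\bar D>0$ and $0<\epsilon<1$.
There are $c>0$ and $N_1$ such that every eigenmode closure of order $N\ge N_1$ has a Floquet exponent with real part at least $cN^2$, once $\omega$ is large enough (depending on the closure).
\end{theorem}

For the same input and $s\ge2\bar D$, both the FP equation and the closure \eqref{eq:Closure} with $N\ge N_0$ are stable at every frequency, by Lemma~\ref{le:decay}.

\begin{proof}
\emph{The spectrum.}
The eigenvalues are the zeros of $\beta(\psi_z)$, where $\psi_z$ is the solution of $L_D\psi=z\psi$ with polynomial growth at $-\infty$ \cite{Brunel1999,Mattia2002}.
Let $o_z$ be the odd solution with $o_z'(0)=1$.
The odd part of $\psi_z$ is a nonvanishing multiple of $o_z/\Gamma(z/2)$.
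The nonzero eigenvalues are therefore $-2,-4,\dots$ and the zeros of $o_z(1)$.
The latter are the Dirichlet eigenvalues on $[0,1]$, so they are real, simple and of the form $-D\pi^2j^2+O(1)$.
Consequently $-2k\le\lambda_k\le-2k+C\sqrt k$, uniformly over the range of $D$.

\emph{The closure polynomial.}
On $\Pol_N$ the closed system is the transpose of $f\mapsto L_Df-\beta(f)P_D$.
The determinant formula for a rank-one perturbation gives
\begin{equation}
1+\beta\big((z-L_D)^{-1}P_D\big)=\prod_{k=1}^N\frac{z-\lambda_k}{z+k}\equiv R_D(z).
\label{eq:Det}
\end{equation}
Since $\sum_k(-\lambda_k-k)=N^2/2+O(N^{3/2})$, we have $R_D(N^2\zeta)\to e^{1/(2\zeta)}$ locally uniformly in $\zeta\ne0$.
Only the odd part $P$ of $P_D$ enters Eq.~\eqref{eq:Det}.
Expand it in the polynomials $o_{-k}$, with $k$ odd, and compare residues.
For large $N$ and almost every $D$,
\[
P(v)=\frac1{4\pi i}\oint R_D(z)\,\frac{o_z(v)}{o_z(1)}\,dz .
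\]
The contour bounds $\{|z|\le\theta^2N^2,\ \operatorname{Re}z\ge-Y\}$, where $\theta>0$ is small and $Y=D\pi^2(j+\frac12)^2\in[1.5N,1.6N]$ for an integer $j$.
The enclosed zeros of $o_z(1)$ are among $\lambda_1,\dots,\lambda_N$, so they contribute no poles.

On the circular arc, $|R_D|\le C_\theta$, because $|\lambda_k+k|\le k$.
On the vertical segment, every factor with $|\lambda_k|\ge k$ has modulus at most one, because $|\lambda_k|+k\le2Y$.
The other factors are bounded in size and number.
Along the contour $\sqrt{-z/D}$ stays away from $\pi\mathbb Z$, so Sturm-Liouville asymptotics give $|o_z'(1)/o_z(1)|\le C|z|^{1/2}$.
At $v=1$ the differential equation gives the recursion $Do_z^{(j+2)}=o_z^{(j+1)}+(z+j)o_z^{(j)}$.
Hence $|o_z^{(j)}(1)/o_z(1)|\le(C_1\theta N)^j$ for $j\le N$ and $N$ large, with $C_1$ independent of $\theta$.
In the norm
\[
\|f\|_*=\max_j\,(C_1\theta N)^{-j}|f^{(j)}(1)|
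\]
on $\Pol_N$, we conclude that $\|P\|_*\le C_\theta N^2$.

\emph{Averaging.}
In this norm $\partial_v$ has norm at most $C_1\theta N$, and $v\partial_v$ has norm $O(N)$.
Put $\alpha=\bar D/D$.
Then $L_{\bar D}$ and $\alpha L_D$ have norm at most $C\theta^2N^2+O(N)$, and they differ by $O(N)$.
Let $z=N^2\zeta$, with $\zeta$ in a compact subset of $\C\setminus\{0\}$, and take $\theta$ small.
The two resolvents then differ by $O(N^{-3})$.
As $\beta(f)=2f(1)$ for odd $f$,
\[
\beta\big((z-L_{\bar D})^{-1}P_D\big)=\frac{R_D(z/\alpha)-1}\alpha+O(1/N).
\]
Let a bar denote the average over one period, so that $\overline{\alpha^{-1}}=1$.
The averaged generator is $f\mapsto L_{\bar D}f-\beta(f)\overline{P_D}$.
Its characteristic function satisfies
\[
1+\beta\big((N^2\zeta-L_{\bar D})^{-1}\overline{P_D}\big)\to\Xi\Big(\frac1{2\zeta}\Big),\qquad\Xi(\xi)=\overline{\alpha^{-1}e^{\alpha\xi}} .
\]

\emph{An unstable zero.}
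We have $\Xi(\xi)=\int_{\alpha_-}^{\alpha_+}e^{\alpha\xi}\varphi(\alpha)\,d\alpha$, with $\alpha_\pm=1/(1\mp\epsilon)$ and $\varphi$ positive and integrable.
For such transforms, Titchmarsh \cite{Titchmarsh1926} proved that
\[
\Xi(\xi)=\Xi(0)\,e^{(\alpha_-+\alpha_+)\xi/2}\prod_j(1-\xi/\xi_j),
\]
with the zeros ordered by modulus.
Here $\Xi(0)=\Xi'(0)=1$, so
\[
\sum_j\operatorname{Re}\frac1{\xi_j}=\frac{\alpha_-+\alpha_+}2-1=\frac{\epsilon^2}{1-\epsilon^2}>0 .
\]
Some zero therefore has positive real part.
By Hurwitz's theorem, for large $N$ the averaged generator has an eigenvalue with real part at least $2cN^2$.
At fixed $N$, the period map equals the identity plus $2\pi/\omega$ times the averaged generator, up to $O(\omega^{-2})$.
The theorem follows by letting $\omega\to\infty$.
\end{proof}

\paragraph{Discussion ---}
The proposal of Ref.~\cite{Vinci2025}, to describe a spiking network by voltage moments and a relation between these moments and the rate, can be made into a convergent theory.
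Under the hypotheses of Theorem~\ref{th:exp}, $O(\log(1/\varepsilon))$ moments give accuracy $\varepsilon$ at any coupling strength, in both noise- and drift-dominated regimes.
The argument uses neither a separation of time scales nor completeness of the eigenmodes.
The accuracy comes from the exactness of the hierarchy, once the closure is stable.

The results have limits.
The constants come partly from compactness arguments and are not explicit, so they say nothing about a particular small $N$.
For a coupled network started from exact moments we prove convergence without a rate.
We do not prove that the closure preserves positivity, and we do not continue solutions past blow-up.
Finally, Theorem~\ref{th:unstable} concerns large $N$ and frequencies that depend on $N$.
It is compatible with the simulations of Ref.~\cite{Vinci2025}, and it leaves open whether the eigenmode closure converges for a fixed smooth input.

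\end{document}
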